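# How Much Can Termination Do? Graph Random Features and the Nullity of the Adjacency Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph random features (GRFs) estimate a kernel from $m$ terminating random walks per node. Reid et al. (2023) reduce their variance by correlating when the walkers stop. We determine how far this idea can go for the $2$-regularised Laplacian kernel, when directions stay independent and every walker keeps its marginal law. Rules that ignore the walkers' positions, including antithetic termination and its optimised successors, have mean squared error of order at least $1/m$. For rules that may use the positions, the least possible coefficient of $1/m$ is an explicit constant times the *nullity of the adjacency matrix*. Termination alone therefore beats the Monte Carlo rate exactly when the graph is nonsingular. Our scheme, *compensating termination*, then has error $O(m^{-2\gamma})$, where $\gamma=\log(1+\sigma^{-2})/\log\frac1{1-p}$ for regulariser $\sigma$ and termination probability $p$. Throughout the parameter range of Reid et al., this is faster than $m^{-2}$, and we prove that it is optimal. On graphs of bounded degree, a local rule approaches the nullity bound uniformly in the number of nodes.

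## 1 Introduction and related work

Kernels on the nodes of a graph are usually functions of its Laplacian and are expensive to evaluate. *Graph random features* (Choromanski, 2023; Reid et al., 2024b) replace them by inner products of sparse random vectors. From each node one launches $m$ walkers, which deposit load as they move and stop with probability $p$ at each timestep. With independent walkers, the mean squared error (MSE) has order $1/m$.

Unbiasedness depends only on the law of a single walker, so the walkers may be coupled. Reid et al. (2023) introduced *antithetic termination*, which anticorrelates the stopping decisions of a pair. Reid et al. (2025) improved on it by optimising the joint law of the two lengths. Both schemes leave the directions independent, and both gain a constant factor.

Larger gains have been sought by coordinating directions. Repelling random walks (Reid et al., 2024a) do this for GRFs, and Array-RQMC (L'Ecuyer et al., 2008; Ho and Owen, 2026) does it for general Markov chains. Rotor walks, which prescribe every move, estimate expected visit counts with squared error $O(m^{-2})$ (Holroyd and Propp, 2010). It is tempting to conclude that coupling terminations removes the noise in the lengths, while the noise in the directions can only be removed by coupling directions.

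We test this conclusion by asking: **if walkers choose their directions independently, how much of the variance can be removed by deciding when they stop?** To our knowledge, this question has not been considered before. To leading order, the answer is all of it except the part in the null space of the adjacency matrix. A node that has received too much load can be corrected later, by stopping a few more walkers at its neighbours. Such corrections span the range of the adjacency matrix, and they can be made without changing the law of any walker.

Our construction draws on two existing ideas. Online thinning (Dwivedi et al., 2019) lowers the discrepancy of independent points by rejecting a small fraction after seeing them. Our rules must decide before seeing the next step, and Theorem 3.7 shows that this is the reason the null space appears. Cancelling an error with later terms of geometrically smaller weight is the principle of beta-encoders in quantisation (Daubechies et al., 2006). Stopping rules have also long been used to change the law of a single walk (Lovász and Winkler, 1995), whereas we must preserve that law.

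**Sec. 2** recalls GRFs and defines termination couplings. **Sec. 3** presents compensating termination, states the results and sketches the proofs. **Sec. 4** applies them to particular graphs. Complete proofs are in **App. A**.

## 2 Graph kernels and GRFs

### 2.1 The regularised Laplacian kernel and its random features

Let $G$ be a connected, simple, unweighted graph on a set $\mathcal V$ of $N\ge3$ nodes. Write $A$ for its adjacency matrix, $D=\operatorname{diag}(d_x)$ for its degree matrix and $d$ for its maximum degree. Put $P=D^{-1}A$ and $S=D^{-1/2}AD^{-1/2}$. Sums over $\lambda$ run over the eigenvalues of $S$ with multiplicity; these lie in $[-1,1]$. The *nullity* of $G$ is
$$\nu:=\dim\ker A=\dim\ker S .$$

With $\alpha=\sigma^2/(1+\sigma^2)$ and $R=(I-\alpha S)^{-1}$, the $2$-regularised Laplacian kernel is $(I+\sigma^2(I-S))^{-2}=(1-\alpha)^2R^2$. We drop the scalar and estimate $R^2$. For $\sigma>0$ and $0<p<1$, set
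$$q=1-p,\qquad w=\frac\alpha q,\qquad \beta=\frac{\alpha^2}{q},\qquad b=\frac{\beta}{1-\beta},\qquad \gamma=\frac{\log\alpha}{\log q}.$$
We always assume $\beta<1$, or equivalently $\gamma>\frac12$. Otherwise every coupling has infinite variance (App. A.1).

A *standard walker* from node $i$ terminates with probability $p$ at each timestep, and otherwise moves to a uniform neighbour. Let $X_{k,t}$ be the position of walker $k$ at time $t$, with $X_{k,t}=\dagger$ after termination. The GRF of node $i$ is
$$\phi(i)=\frac1m\sum_{k=1}^m\sum_{t\ge0}w^t\,v(X_{k,t}),\qquad v(x)=\sqrt{d_i/d_x}\;e_x,\quad v(\dagger)=0 .$$
This is the usual GRF, because the importance weight of a path of length $t$ from $i$ to $x$ telescopes to $w^t\sqrt{d_i/d_x}$.

We have $\sum_yP(x,y)v(y)=Sv(x)$. Hence the increments
$$\delta_{k,t}:=v(X_{k,t})-qSv(X_{k,t-1}),\qquad t\ge1,$$
are martingale differences in a standard walker's own filtration. Summing them gives
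$$\phi(i)-Re_i=\frac1m\,R\sum_{k=1}^m\sum_{t\ge1}w^t\delta_{k,t}.\tag{1}$$

Let $\Phi$ have rows $\phi(i)^\top$, with independent ensembles for different $i$. Let $\Phi'$ be an independent copy, which makes the diagonal unbiased too, as in Reid et al. (2023). We study the MSE
$$\mathcal E:=\mathbb E\,\|\Phi\Phi'^{\top}-R^2\|_F^2 .$$

### 2.2 Coupling terminations

**Definition 2.1 (Termination coupling).** An ensemble of $m$ walkers from $i$ is a *termination coupling* if each walker is marginally standard and there is a filtration $(\mathcal G_t)$ such that:

1. the positions at time $t$, and the set of walkers that survive to time $t+1$, are $\mathcal G_t$-measurable;
2. given $\mathcal G_t$, the survivors move to independent uniform neighbours.

The coupling is *blind* if it consists of independent infinite walks, cut at lengths $(L_1,\dots,L_m)$ that are jointly independent of those walks.

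A termination rule may thus use the whole past and any extra randomness, but it cannot see or influence the next direction. Antithetic termination and the length couplings of Reid et al. (2025) are blind.

## 3 Compensating termination

We divide the walkers into two teams. Each team adjusts its survival probabilities to cancel the other team's most recent error. That error has mean zero, so a single walker sees no change in its law.

Fix times $0=t_0<t_1<\cdots$. *Block $j$* consists of the $\ell_j=t_{j+1}-t_j$ steps from $t_j$ to $t_{j+1}$. Write $n_j=mq^{t_j}$.

Given $g:\mathcal V\to[-q,p]$, a walker runs block $j$ *with tilt $g$* as follows. It privately picks a uniform time in $\{t_j,\dots,t_{j+1}-1\}$. If it is at $y$ at that time, it survives with probability $q+g(y)$. At the other times it survives with probability $q$. The law of its path through the block is an affine function of $g$.

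Define the walker's *surplus* in the block by $\Delta_{k,j}=\sum_{s=1}^{\ell_j}w^s\delta_{k,t_j+s}$. A tilted step from $y$ gives $\delta$ the mean $g(y)Sv(y)$, and an untilted step gives it mean zero. So, given the starting position, the surplus has mean $S(\mu_{k,j}\odot g)$, where $\odot$ is the entrywise product and
$$\mu_{k,j}(y)=\frac{w}{\ell_j}\sqrt{\frac{d_i}{d_y}}\;\sum_{s=0}^{\ell_j-1}\alpha^sP^s(X_{k,t_j},y).\tag{2}$$
For a walker that has already terminated, put $\mu_{k,j}=0$.

**Definition 3.1 (Compensating walkers).** Choose an integer $J\ge0$ and an $N\times N$ matrix $H$. Split the $m\ge2$ walkers into teams $a\in\{1,2\}$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, and let $\bar a$ denote the other team. Members of team $a$ run block $j$ with tilt $g_j^a$, each using fresh independent randomness. Set $g_j^a=0$ for $j=0$ and for $j>J$. After each block $j<J$, do the following.

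1. For $k$ in team $a$, form the centred surplus $\eta_{k,j}=\Delta_{k,j}-S(\mu_{k,j}\odot g^a_j)$. Add these vectors in order of $k$, *halting* at the first partial sum of norm greater than $n_j^{2/3}$, if there is one. Call the result $\tilde\xi_j^a$.
2. Let $\chi^a_{j+1}$ be $1$ if at least $n_{j+1}/12$ members of team $a$ are alive at time $t_{j+1}$, and $0$ otherwise. Put $\mu^a_{j+1}=\sum_{k\in a}\mu_{k,j+1}$ and
$$g_{j+1}^a(y)=-\chi^a_{j+1}\,\frac{(H\tilde\xi_j^{\bar a})_y}{w^{\ell_j}\,\mu^a_{j+1}(y)},\tag{3}$$
with value $0$ where the denominator vanishes.

The parameters are *admissible* if we always have $|g^a_j|\le\min(p,q)$, and $\mu^a_{j+1}>0$ on the support of $\chi^a_{j+1}H\tilde\xi^{\bar a}_j$.

**Lemma 3.2 (Exact marginals).** *With admissible parameters, compensating walkers form a termination coupling. In particular, the kernel estimator is unbiased.*

**Computational cost.** To reach the optimal exponent we take $H$ to be the pseudoinverse of $S$, which costs as much as the kernel itself. Theorem 3.6 avoids this. Its tilts come from $O(\log m)$ sparse matrix–vector products in a small ball around $i$.

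### 3.1 Theoretical results

We first find the exact limit of the existing approach. Define
$$\Lambda:=\sum_\lambda\frac{(1-\lambda^2)(1+\alpha\lambda)}{(1-\beta\lambda^2)(1-\alpha\lambda)^3}.$$

**Theorem 3.3 (Blind termination keeps the Monte Carlo rate).** *Every blind coupling has $\mathcal E\ge2b\Lambda/m$, and $\Lambda\ge(1-\alpha)N/24$. There are blind couplings with $m\mathcal E\to2b\Lambda$.*

Each zero eigenvalue contributes $1$ to $\Lambda$. Our main theorem says that the contributions of all the other eigenvalues can be removed.

**Theorem 3.4 (Only the null space survives).** *For every $m$, every termination coupling satisfies*
$$\mathcal E\ \ge\ \nu\left(\frac{2b}{m}+\frac{b^2}{m^2}\right).$$
*For fixed $G,\sigma,p$ and $m\to\infty$, compensating walkers achieve*
$$\mathcal E\ =\ \nu\left(\frac{2b}{m}+\frac{b^2}{m^2}\right)+O(m^{-2\gamma}).$$
*In particular, termination couplings can attain $\mathcal E=o(1/m)$ if and only if $\det A\ne0$.*

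**Theorem 3.5 (The exponent is optimal).** *Suppose $\alpha\le q$. There is $c=c(G,\sigma,p)>0$ such that, for all large $m$, every termination coupling has $\mathcal E\ge c\,m^{-2\gamma}$. On a nonsingular graph, the optimal MSE is therefore $\Theta(m^{-2\gamma})$.*

Reid et al. (2023) work with $\sigma<1$ and $p\le\frac12$, which gives $\alpha<q$ and $\gamma>1$. In that whole range the exponent is sharp, and on nonsingular graphs the error decays faster than the $O(m^{-2})$ guarantee for rotor walks.

GRFs are normally used with $m\ll N$. The nullity governs that regime as well.

**Theorem 3.6 (A local rule, uniform in the size of the graph).** *There are constants $C,m_0$, depending only on $d,\sigma,p$, with the following property. For $m\ge m_0$, there are compensating walkers with*
$$\mathcal E\ \le\ \frac{2b\nu}{m}+\frac{CN}{m\log\log m},$$
*whose tilts depend only on a ball around the start node containing at most $m^{1/6}$ nodes. If all nonzero eigenvalues satisfy $|\lambda|\ge\lambda_0>0$, the last term can be replaced by $C'Nm^{-1-c'}$, where $C',c'>0$ depend only on $d,\sigma,p,\lambda_0$.*

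Consider any family of bounded-degree graphs with $\nu=o(N)$. By Theorems 3.3 and 3.6, the local rule beats every blind coupling by a factor tending to infinity, however slowly $m$ grows.

Finally, the obstruction is caused by the order of two operations.

**Theorem 3.7 (One step of lookahead).** *Suppose each live walker draws its next neighbour, independently and uniformly, before it is decided whether the walker terminates or moves there. Then on every graph $G$ there is a termination rule with standard marginals and $\mathcal E=O(m^{-2\gamma})$.*

#### 3.1.1 Proof sketch

Letting a walker at $x$ survive adds a multiple of $Sv(x)$ to the expected next deposit. This vector is orthogonal to $\ker S$. The component of the error in $\ker S$ is therefore a martingale under every rule, and the marginals determine its variance.

In the range of $S$, corrections are possible. A population of $n$ walkers makes an error of order $\sqrt n$ in one block. A tilt can move the next block's mean by order $n$, which more than offsets the smaller weight of that block. Errors can thus be passed forward until the population is bounded, at the time $T$ with $mq^T\approx1$. What remains has size $w^T/m\approx m^{-\gamma}$.

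To do better, a rule would need its last random step to land on the target. Loads are nonnegative, and the total deposit of a step is known before the step is taken. We use these facts to show that a rule gets too few attempts to succeed with high probability.

## 4 Examples

The following are consequences of the theorems; we report no experiments. For $\sigma=0.1$ and $p=\frac12$, the values used by Reid et al. (2023), the exponent is $2\gamma=2\log_2101\approx13.3$.

| Graph | Nullity $\nu$ | Can termination beat $1/m$? |
|---|---|---|
| Complete graph | $0$ | Yes |
| Cycle | $2$ if $N$ is a multiple of $4$, otherwise $0$ | Unless $N$ is a multiple of $4$ |
| Ladder with $n$ rungs | $2$ if $n\equiv2\pmod 3$, otherwise $0$ | Unless $n\equiv2\pmod 3$ |
| Tree | $N$ minus twice the matching number | Exactly when it has a perfect matching |
| Complete bipartite graph | $N-2$ | No |

The cycle and ladder entries follow from the adjacency eigenvalues $2\cos(2\pi j/N)$ and $2\cos(\pi j/(n+1))\pm1$. The formula for trees is due to Cvetković and Gutman (1972). Erdős–Rényi graphs with a fixed edge probability in $(0,\frac12)$ are nonsingular with probability tending to one (Costello and Vu, 2008).

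Using positions improves the leading constant on almost all singular graphs too. We have $\Lambda=\nu$ only if the spectrum of $S$ lies in $\{0,\pm1\}$. For a connected graph this forces $G$ to be bipartite with $A$ of rank two, so $G$ is complete bipartite.

Theorem 3.3 also bears on the observation of Reid et al. (2023) that tree-like and planar graphs gain most from antithetic termination. By (5) and (6) below, independent walkers have $m\mathcal E\to2b\sum_\lambda(1-q\lambda^2)(1-\alpha\lambda)^{-4}$. On a $d$-regular graph $\sum_\lambda\lambda^2=N/d$. The ratio of the best blind constant to the independent one therefore tends to $(d-1)/(d-q)$ as $\sigma\to0$, which is appreciably below $1$ only at low degree.

## 5 Conclusion

Coupled termination can cancel the noise in the walkers' directions as well as the noise in their lengths. For the $2$-regularised Laplacian kernel, the variance that it cannot remove is proportional to the nullity of the graph. When the nullity vanishes, it achieves a rate faster than Monte Carlo, with an explicit exponent that is sharp for $\alpha\le q$.

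## 6 Broader impacts and limitations

These results describe what a class of samplers can achieve. We do not claim a practical speed-up. The **constants** in Theorem 3.4 can be exponential in the diameter, and the uniform bound in Theorem 3.6 improves slowly with $m$. The tilts are tuned to **one kernel**: the same walks remain unbiased for other kernels, but we give no variance guarantee for them.

We have not determined the optimal exponent for $q<\alpha<\sqrt q$, or for rules with lookahead. Loads that depend on the whole path, and not only on its length and endpoints, are also left for **future work**.

## A Appendix: proofs

### A.1 Second moments and the null space (lower bound in Theorem 3.4)

Reversibility gives $d_iP^t(i,x)=d_xP^t(x,i)$. Summing over the start node $i$, a standard walker therefore satisfies
$$\sum_i\mathbb E\,v(X_t)v(X_t)^\top=q^tI,\qquad \sum_i\mathbb E\,\delta_t\delta_t^\top=q^t(I-qS^2).\tag{4}$$
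Since loads are nonnegative, $\sum_i\mathbb E\|\phi(i)\|^2\ge Nm^{-2}\sum_t\beta^t$. This is why $\beta<1$ is needed.

Put $\Sigma=\sum_i\operatorname{Cov}\phi(i)$. By (1) and (4), its value for $m=1$ is
$$\Sigma_1=bR^2(I-qS^2).\tag{5}$$
By convexity, every coupling has $\Sigma\preceq\Sigma_1$, so $\|\Sigma\|\le b(1-\alpha)^{-2}$.

Write $\Phi=R+E$ and $\Phi'=R+E'$. The three terms of $\Phi\Phi'^\top-R^2=ER+RE'^\top+EE'^\top$ are orthogonal in $L^2$, and $\mathbb E\,E^\top E=\Sigma$. Hence
$$\mathcal E=2\operatorname{tr}(R^2\Sigma)+\operatorname{tr}(\Sigma^2).\tag{6}$$

Let $\Pi$ be the orthogonal projection onto $\ker S$. Put $\Pi^\perp=I-\Pi$ and
$$\tau:=\operatorname{tr}(\Pi^\perp\Sigma)=\sum_i\mathbb E\|\Pi^\perp(\phi(i)-Re_i)\|^2 .$$

**Lemma A.1.** *Every termination coupling satisfies*
$$0\le\mathcal E-\nu\left(\frac{2b}m+\frac{b^2}{m^2}\right)\le\frac{2(1+b)}{(1-\alpha)^2}\,\tau .$$

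*Proof.* We have $\Pi R=\Pi$ and $\Pi\delta_{k,t}=\Pi v(X_{k,t})$. Given $\mathcal G_{t-1}$, these vectors are independent over $k$. Each has conditional mean zero: it vanishes for a terminated walker, and has mean $\Pi Sv(X_{k,t-1})=0$ for a survivor. They are therefore uncorrelated over all pairs $(k,t)$. By (1) and (4),
$$\Pi\Sigma\Pi=\frac1m\sum_{t\ge1}w^{2t}q^t\,\Pi=\frac bm\,\Pi .$$
As $R$ commutes with $\Pi$, it follows that $0\le\operatorname{tr}(R^2\Sigma)-b\nu/m\le(1-\alpha)^{-2}\tau$. Also
$$0\le\operatorname{tr}(\Sigma^2)-\frac{b^2\nu}{m^2}=2\|\Pi\Sigma\Pi^\perp\|_F^2+\|\Pi^\perp\Sigma\Pi^\perp\|_F^2\le2\|\Sigma\Pi^\perp\|_F^2\le2\|\Sigma\|\tau .$$
Substitute both bounds into (6). ∎

This proves the lower bound in Theorem 3.4. For the upper bounds it remains to control $\tau$.

### A.2 Blind couplings (proof of Theorem 3.3)

Condition on the lengths $L=(L_1,\dots,L_m)$. For a single walker,
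$$\mathbb E[\delta_{k,t}\mid L]=\big(\mathbb I(L_k\ge t)-q\,\mathbb I(L_k\ge t-1)\big)S^te_i .$$
The scalar factors are uncorrelated over $t$ and have variance $pq^t$. So the covariance of one walker's conditional mean feature, summed over $i$, is $p\beta R^2S^2(I-\beta S^2)^{-1}$.

The walkers are independent given $L$. The law of total covariance and (5) give
$$\Sigma=\frac1mR^2\Big[b(I-qS^2)-p\beta S^2(I-\beta S^2)^{-1}\Big]+\Sigma',\qquad \Sigma'=\sum_i\operatorname{Cov}\big(\mathbb E[\phi(i)\mid L]\big)\succeq0 .$$
Using $\beta=b(1-\beta)$ and $q\beta=\alpha^2$, the bracket has eigenvalues
$$b\,\frac{(1-\lambda^2)(1-\alpha^2\lambda^2)}{1-\beta\lambda^2}.$$
Now (6) yields $\mathcal E\ge2b\Lambda/m$.

Every edge $\{x,y\}$ has $d_x+d_y\ge3$. Therefore
$$\sum_\lambda\lambda^2=\sum_{\{x,y\}}\frac2{d_xd_y}\le\frac23\sum_{\{x,y\}}\Big(\frac1{d_x}+\frac1{d_y}\Big)=\frac{2N}3 .$$
Each summand of $\Lambda$ is at least $(1-\lambda^2)(1-\alpha)/8$, so $\Lambda\ge(1-\alpha)N/24$.

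For attainment, use systematic sampling. Draw one uniform $U\in[0,1]$, and let $L_k\ge t$ exactly when $(U+k/m)\bmod1<q^t$. The number $M_t$ of walkers alive at time $t$ is $\lfloor mq^t\rfloor$ or $\lceil mq^t\rceil$, so $\operatorname{Var}M_t\le\min(1,mq^t)$. Since $\mathbb E[\phi(i)\mid L]=m^{-1}\sum_tw^tM_tS^te_i$, Minkowski's inequality gives
$$\sqrt{m\operatorname{tr}\Sigma'/N}\le\sum_t\min\big(w^tm^{-1/2},\beta^{t/2}\big).$$
The right side tends to zero by dominated convergence. By (6), $m\mathcal E\to2b\Lambda$. ∎

### A.3 Exact marginals and the cancellation identity (proof of Lemma 3.2)

Assume the parameters are admissible. Let $\mathcal F_j$ be generated by all positions up to time $t_j$. The tilts $g_j^a$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the paths in block $j$ are independent and the $\eta_{k,j}$ have mean zero. Optional stopping gives $\mathbb E[\tilde\xi^a_j\mid\mathcal F_j]=0$.

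Fix a walker in team $a$ and an index $j<J$. Let $\mathcal H$ be generated by $\mathcal F_j$ and the paths of team $a$ in block $j$. It contains the walker's own history up to $t_{j+1}$.

By (3), $g^a_{j+1}$ is a linear function of $\tilde\xi^{\bar a}_j$ with $\mathcal H$-measurable coefficients. Conditional independence of the teams gives $\mathbb E[\tilde\xi^{\bar a}_j\mid\mathcal H]=0$, so $\mathbb E[g^a_{j+1}\mid\mathcal H]=0$. The law of a block path is affine in the tilt. Hence, given $\mathcal H$, the walker's path in block $j+1$ has the standard law from its current position. Untilted blocks have that law as well, so the walker is standard.

Every survival decision uses only past positions and private randomness, and the directions are fresh. This proves Lemma 3.2. ∎

We next record the error that remains. Define $\eta_{k,j}$ for all $j$ by the formula in Definition 3.1, and put
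$$\xi_j^a=\sum_{k\in a}\eta_{k,j},\qquad \xi_j=\xi^1_j+\xi^2_j,\qquad \rho_j^a=\xi^a_j-\chi^{\bar a}_{j+1}\tilde\xi^a_j\quad(j<J).$$
By (3), for $j<J$,
$$w^{t_{j+1}}\sum_{k\in a}\mathbb E[\Delta_{k,j+1}\mid\mathcal F_{j+1}]=-w^{t_j}\chi^a_{j+1}SH\tilde\xi_j^{\bar a}.$$
Grouping (1) into blocks gives the *cancellation identity*
$$mR^{-1}(\phi(i)-Re_i)=\sum_{j<J}w^{t_j}\Big[(I-SH)\xi_j+SH(\rho_j^1+\rho_j^2)\Big]+\sum_{j\ge J}w^{t_j}\xi_j .\tag{7}$$

Since $\|\delta_{k,t}\|\le2\sqrt d$, any block with a valid tilt has
$$\|\eta_{k,j}\|\le B_j:=4\ell_j\max(1,w)^{\ell_j}\sqrt d,\qquad \|\tilde\xi_j^a\|\le n_j^{2/3}+B_j .\tag{8}$$

Let $M^a_j$ be the number of members of team $a$ alive at $t_j$. We claim that
$$\mathbb E\|\rho^a_j\|^2\le B_j^2\;\mathbb E\Big[M^a_j\big(\mathbb I(\text{team $a$'s sum halts})+1-\chi^{\bar a}_{j+1}\big)\Big].\tag{9}$$
Indeed, $\|\rho^a_j\|^2\le\|\xi^a_j-\tilde\xi^a_j\|^2+(1-\chi^{\bar a}_{j+1})\|\xi^a_j\|^2$. Condition on $\mathcal F_j$. The vector
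$$\xi_j^a-\tilde\xi_j^a=\sum_{k\in a}\eta_{k,j}\,\mathbb I(\text{halted before }k)$$
is a sum of orthogonal terms, and only live walkers contribute. This gives the first term of (9). The second follows because $\chi^{\bar a}_{j+1}$ and $\xi^a_j$ are conditionally independent.

Finally, if a live walker is within distance $\ell_j-1$ of $y$ at time $t_j$, then (2) gives
$$\mu_{k,j}(y)\ge\frac{w}{\ell_j\sqrt d}\Big(\frac\alpha d\Big)^{\ell_j-1}.\tag{10}$$

### A.4 Attaining the nullity bound (upper bound in Theorem 3.4)

In this subsection, constants depend only on $G,\sigma,p$. Take $\ell=\operatorname{diam}(G)+1$ and $t_j=j\ell$, and write $B$ for the common value of $B_j$. Let $H$ be the pseudoinverse of $S$, so that $SH=\Pi^\perp$. For a constant $n_*\ge1$ chosen below and $m\ge n_*$, let $J$ be the largest index with $n_J\ge n_*$.

**Admissibility.** The bound (10) holds for every $y$. Suppose the tilts up to block $j-1$ are valid, where $1\le j\le J$. Then (3), (8) and (10) give
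$$|g_j^a|\le\varepsilon_j:=C_1n_j^{-1/3},$$
where $C_1$ does not depend on $n_*$. The $n_j$ form a geometric sequence, so we can fix $n_*$ large enough that
$$\ell\sum_{j=1}^J\varepsilon_j\le\frac{\ell\,C_1n_*^{-1/3}}{1-q^{\ell/3}}\le\frac{\min(p,q)}2 .\tag{11}$$
Admissibility follows by induction on $j$.

**Population sizes.** Implement each survival decision with a fresh uniform random variable. In block $j\le J$, its threshold lies between $q-\varepsilon_j$ and $q+\varepsilon_j$, where $\varepsilon_0=0$. So for $j\le J$, the count $M^a_j$ lies between the two binomial variables obtained by always using the lower or the upper threshold.

Each team has between $m/3$ and $m$ members. By (11), the lower binomial has mean at least $n_j/6$, and the upper one has mean at most $e^{1/2}n_j\le2n_j$. Chernoff's bounds and the binomial second moment give
$$\mathbb P(M_j^a<n_j/12)\le e^{-n_j/48},\qquad \mathbb P(M^a_j>4n_j)\le e^{-2n_j/3},\qquad \mathbb E(M^a_j)^2\le9n_j^2 .$$

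**Halting.** If a sum halts, some coordinate of a partial sum exceeds $n_j^{2/3}/\sqrt N$ in absolute value. On the event $M^a_j\le4n_j$, the maximal form of Hoeffding's inequality bounds the conditional probability of this by $2N\exp(-n_j^{1/3}/(8NB^2))$. Applying Cauchy–Schwarz in (9), we obtain
$$\|\rho_j^a\|_{L^2}\le C\sqrt{n_j}\,\exp(-cn_j^{1/3}),\qquad j<J .$$
For every $j$ we also have $\|\xi_j\|_{L^2}\le B\sqrt{n_j}$, because Lemma 3.2 makes the expected population exactly $n_j$.

**Summation.** Apply $\Pi^\perp$ to (7), which removes the terms $(I-SH)\xi_j$. Since $\alpha=q^\gamma$,
$$\frac{w^{t}}m=m^{-\gamma}(mq^t)^{\gamma-1}.\tag{12}$$
Minkowski's inequality now gives
$$\|\Pi^\perp(\phi(i)-Re_i)\|_{L^2}\le Cm^{-\gamma}\Big[\sum_{j<J}n_j^{\gamma-1/2}e^{-cn_j^{1/3}}+\sum_{j\ge J}n_j^{\gamma-1/2}\Big].$$
In the first sum each term is at most $C/n_j$, and $n_j\ge1$, so the sum is bounded uniformly in $m$. The second is a bounded geometric series, since $\gamma>\frac12$ and $n_J<n_*q^{-\ell}$. Thus $\tau=O(m^{-2\gamma})$, and Lemma A.1 completes the proof. ∎

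### A.5 Optimality of the exponent (proof of Theorem 3.5)

Here $w\le1$. Fix a start node $i$ and a termination coupling. Let $Z_t(x)$ count the walkers at $x$ at time $t$. Define the *target* and the *residual* by
$$z^*=\mathbb E\sum_{t\ge0}w^tZ_t,\qquad u_t=z^*-\sum_{s\le t}w^sZ_s .$$
Then $m(\phi(i)-Re_i)=-\sqrt{d_i}\,D^{-1/2}u_\infty$. By (6),
$$\mathcal E\ge\frac{2}{(1+\alpha)^2N^2m^2}\,\mathbb E\|u_\infty\|_1^2 .\tag{13}$$
The vector $z^*/m$ is determined by the marginals and has positive entries. We take $m$ large enough that every entry of $z^*$ exceeds $1$.

Steps from leaves are deterministic and need separate treatment. Call a neighbour of a leaf a *stem*. As $G$ is connected and $N\ge3$, no stem is a leaf. Call step $t$, from time $t-1$ to time $t$, *random* if some walker makes it from a node that is not a leaf. Let $\kappa_t$ be the number of walkers that make step $t$ from a stem. The event that step $t$ is random, the number $\kappa_t$ and the total $\mathbf 1^\top u_t$ are all $\mathcal G_{t-1}$-measurable.

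Fix an integer $T\ge1$ and put $\epsilon=w^T/4$. For $1\le t\le T$, say there is a *hit at $t$* if step $t$ is random and
$$\|u_t-w^{t+1}z\|_1<\epsilon\quad\text{for some }z\ge0\text{ supported on stems with }\mathbf 1^\top z\le\kappa_t .$$
Let $h_t$ be the probability of a hit at $t$ given $\mathcal G_{t-1}$.

**Step 1: a small error requires a hit.** Suppose no walker is alive at time $T$ and $\|u_\infty\|_1<\epsilon$. Then every node has been visited, so some step was random. Let $t<T$ be the last random step.

Walkers that make step $t+1$ leave from leaves, which they reached from stems. There are at most $\kappa_t$ of them, and they land on stems. Nobody makes step $t+2$, since it would be random. Thus $u_\infty=u_t-w^{t+1}Z_{t+1}$, and $z=Z_{t+1}$ gives a hit at $t$.

**Step 2: each attempt can fail.** We show that
$$h_t\le1-1/N,\qquad\text{and}\qquad h_t\le C_N/\sqrt{\kappa_t}\quad\text{if }\kappa_t\ge1 .$$

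If $\kappa_t\ge1$, choose a stem $x$ from which $n\ge\kappa_t/N$ walkers leave, and a leaf $y$ adjacent to it. Given $\mathcal G_{t-1}$, the count $Z_t(y)$ is binomial with $n$ trials and success probability $1/d_x\in[1/N,1/2]$. Since $y$ is not a stem, a hit requires
$$|u_{t-1}(y)-w^tZ_t(y)|<\epsilon\le w^t/4 .$$
This allows at most one value of $Z_t(y)$. The largest atom of such a binomial is at most $1-1/N$, and is $O(\sqrt{N/n})$. Both bounds follow.

If $\kappa_t=0$ and the step is random, then $z=0$. Choose a walker leaving a node that is not a leaf, and a neighbour $y$ of that node. Again a hit allows at most one value of $Z_t(y)$. Conditioning on the other walkers' moves gives $h_t\le1-1/N$. If the step is not random, $h_t=0$.

**Step 3: there are few attempts.** Almost surely, $h_t>0$ implies that step $t$ is random and that
$$-\epsilon<\mathbf 1^\top u_t<w^{t+1}\kappa_t+\epsilon .$$
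This is because these conditions are $\mathcal G_{t-1}$-measurable and necessary for a hit.

Suppose $h_t>0$ and $h_{t'}>0$, with $t+2\le t'\le T$. At least $\max(1,\kappa_{t'})$ walkers make each of the steps $t+1$ and $t+2$. Hence
$$(w^{t+1}+w^{t+2})\max(1,\kappa_{t'})\le\mathbf 1^\top(u_t-u_{t'})<w^{t+1}\kappa_t+2\epsilon\le w^{t+1}\kappa_t+\tfrac12w^{t+2}.$$
It follows that $\kappa_t\ge(1+w/2)\max(1,\kappa_{t'})$.

List the times with $h_t>0$ in decreasing order as $s_0>s_1>\cdots$. For $j\ge2$ we get $\kappa_{s_j}\ge(1+w/2)^{\lfloor j/2\rfloor}$. By Step 2, almost surely
$$\sum_{t\le T}h_t\le C_2:=2+C_N\sum_{j\ge2}(1+w/2)^{-\lfloor j/2\rfloor/2}.$$
The constant $C_2$ depends only on $N$ and $w$.

**Step 4: all attempts fail with positive probability.** By successive conditioning,
$$\mathbb E\prod_{t\le T}\frac{\mathbb I(\text{no hit at }t)}{1-h_t}=1 .$$
Step 2 gives $(1-h_t)^{-1}\le1+Nh_t\le e^{Nh_t}$. So there is no hit at all with probability at least $c_0:=e^{-NC_2}$, whatever the value of $T$.

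Take $T$ minimal with $mq^T\le c_0/2$. By the marginals, some walker is alive at time $T$ with probability at most $c_0/2$. Step 1 then gives
$$\mathbb P\big(\|u_\infty\|_1\ge w^T/4\big)\ge c_0/2 .$$
Since $mq^T>qc_0/2$ and $\gamma\ge1$, equation (12) gives $w^T/m\ge(qc_0/2)^{\gamma-1}m^{-\gamma}$. Inserting this into (13) proves the theorem. ∎

### A.6 A local rule (proof of Theorem 3.6)

In this subsection, constants depend only on $d,\sigma,p$. For an integer $r\ge2$, take $J=1$, $t_1=r$ and $t_2=5r+1$, followed by blocks of length one. Let
$$H=S\sum_{s=0}^{r-1}(I-S^2)^s,\qquad\text{so that}\qquad I-SH=(I-S^2)^r,\quad\|H\|\le r,\quad\|SH\|\le1 .$$

**Admissibility and locality.** The vectors $\tilde\xi^a_0$ are supported within distance $r$ of $i$. So $H\tilde\xi_0^a$ is supported within distance $3r$. Each point of this support is within $4r=\ell_1-1$ of every walker alive at time $r$, and (10) applies there. With (3) and (8), this gives
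$$|g_1^a|\le Q^rm^{-1/3}$$
for a constant $Q$.

The walkers are independent in block $0$. Doob's inequality for the squared norm bounds the halting probability by $B_0^2m^{-1/3}$. Chernoff's bound gives $\mathbb P(\chi^a_1=0)\le e^{-n_1/24}\le24/(mq^r)$. After enlarging $Q$, (9) yields
$$\mathbb E\|\rho^a_0\|^2\le Q^rm^{2/3}.$$

We may assume $Q\ge d^7$. Choose $r=\lfloor\log m/(6\log Q)\rfloor$, so that $Q^r\le m^{1/6}$. For $m\ge m_0$ we have $r\ge2$, and the parameters are admissible. The tilts depend only on the ball of radius $5r+1$ around $i$, which has at most $d^{5r+2}\le m^{1/6}$ nodes.

**The error.** By (4), $\sum_i\mathbb E\,\xi_0\xi_0^\top\preceq mbI$. The $\eta_{k,j}$ are mutually orthogonal in $L^2$, and $\mathbb E\|\eta_{k,j}\|^2\le\mathbb E\|\Delta_{k,j}\|^2$. Each walker is standard, so (4) also gives
$$\sum_i\mathbb E\Big\|\sum_{j\ge1}w^{t_j}\xi_j\Big\|^2\le mN\sum_{t>r}\beta^t=mNb\beta^r .$$
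Applying $\Pi^\perp$ to the three terms of (7), we obtain
$$m\tau\le\frac3{(1-\alpha)^2}\Big[b\sum_{\lambda\ne0}(1-\lambda^2)^{2r}+4Nm^{-1/6}+Nb\beta^r\Big].\tag{14}$$
If all nonzero eigenvalues have $|\lambda|\ge\lambda_0$, the right side is at most $C'Nm^{-c'}$.

**Small eigenvalues.** For the general case we use the integrality argument of Lück (1994). Up to sign, the product of the nonzero eigenvalues of $A$ is a nonzero coefficient of its characteristic polynomial. Its absolute value is therefore at least $1$.

Since $A=D^{1/2}SD^{1/2}$, each singular value of $S$ is at least $1/d$ times the corresponding singular value of $A$. Thus $\prod_{\lambda\ne0}|\lambda|\ge d^{-N}$. All factors are at most $1$, so for $0<\theta<1$,
$$\#\{\lambda:0<|\lambda|\le\theta\}\le\frac{N\log d}{\log(1/\theta)} .$$
Taking $\theta=r^{-1/4}$ gives
$$\sum_{\lambda\ne0}(1-\lambda^2)^{2r}\le\frac{4N\log d}{\log r}+Ne^{-2\sqrt r}.$$
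So (14) yields $m\tau\le CN/\log\log m$. Both claims now follow from Lemma A.1, after absorbing the term $\nu b^2/m^2\le Nb^2/m^2$. ∎

### A.7 Deciding after the direction is drawn (proof of Theorem 3.7)

Modify a tilted block so that, at its chosen time, the walker survives with probability $q+g(y)$, where $y$ is its *proposed* next node. The law of the block path is still affine in $g$.

A tilted step from $x$ now gives $\delta$ the mean $\sum_yP(x,y)g(y)v(y)$. The surplus therefore has mean $\mu'_{k,j}\odot g$, with no factor $S$, where $\mu'_{k,j}$ is given by (2) with $P^{s+1}$ in place of $P^s$. Use this mean to centre the surpluses in Definition 3.1, use $\mu'$ in (3), and take $H=I$.

With $\ell=\operatorname{diam}(G)+1\ge2$, any two nodes, equal or not, are joined by a walk of length between $1$ and $\ell$. So $\mu'_{k,j}(y)$ is bounded below by a positive constant for every live walker and every $y$, which replaces (10).

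The proof of exact marginals in App. A.3 is unchanged. So are (8) and (9), and (7) holds with $SH$ replaced by $I$. The estimates of App. A.4 then apply without projecting, and give $\operatorname{tr}\Sigma=O(m^{-2\gamma})$. By (6), $\mathcal E=O(m^{-2\gamma})$. ∎
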